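\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Zero-Order Federated Learning with Quantization and Packet Dropping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zero-order (ZO) federated learning (FL) lets wireless devices train a common model while uploading one quantized scalar per round. The main theorem of Mhanna and Assaad on this method states that, for a smooth nonconvex objective, the expected squared gradient norms are summable against the step sizes and tend to zero. In this paper, we give a short, self-contained proof of that theorem. The usual passage from summability to convergence is an argument by contradiction on the excursions of the gradient norm. We replace it by one telescoping sum for the cube of that norm. We also dispense with the bias vector of the estimator and with the counting of received packets. The same computation gives almost sure convergence without any martingale theorem, and it recovers the known rate with constants that are no larger.
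\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{FL} trains a model on data that remain on the users' devices. Over wireless links, much of its cost comes from uploading long gradient vectors. Zero-order (ZO) methods estimate a descent direction from loss values at randomly perturbed points \cite{Spall,GL}, and so they can reduce each upload to a scalar. Mhanna and Assaad developed this approach for analog transmission in \cite{analog} and for digital transmission in \cite{MA}, where the scalars are quantized and packets may be lost. Their main result \cite[Thm.~IV.9]{MA} has two parts: a weighted series of the expected squared gradient norms is finite, and these expectations tend to zero.

Statements of the first kind follow from a descent inequality, as in \cite{GL}. They only show that the gradient is small along a subsequence, and the full limit needs a further argument. For stochastic gradient methods, a classical one is given in \cite{BT}. It is shortened in \cite{Orabona}, extended to momentum methods in \cite{LY}, and a general framework appears in \cite{LM}. When the objective is Lipschitz, the shortest route we know is that of \cite{LO}, which relies on a lemma about real sequences from \cite[Prop.~2]{AIS} and \cite[Lemma~A.5]{Mairal}. The standard proofs follow the excursions of a sequence between two thresholds and reach a contradiction, a technique that remains in use in recent work \cite{Kar}. The argument in \cite{BCN} works directly with the squared gradient norm, but it requires that function to have a Lipschitz gradient, which is not assumed in \cite{MA}.

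In this paper, we prove the theorem of \cite{MA} directly. In one round, the \emph{cube} of the gradient norm can drop by at most a constant times the squared norm times the length of the step. The first part of the theorem says that these quantities are summable. Since the gradient norm must later come arbitrarily close to zero, its present cube is at most the tail of a convergent series.

Raising a function to a higher power in this way is a known device in continuous time. It is associated with Tao's alternative to Barb\u{a}lat's lemma \cite{Tao} and appears in \cite[Lemma~6]{FW}. We use a one-sided discrete form of it along each trajectory, where convexity removes the discretization error. The algorithm, the second-moment bound with its constant $c_2$, and the plan of summing a descent inequality are taken from \cite{MA}.

This approach has three benefits. First, the whole proof consists of one moment computation and two telescoping sums, and it invokes no result from the works above. Second, it repairs a gap in the last step of the original proof, described in Section~\ref{sec:reduction}. Third, it bounds the supremum of all future gradient norms, so that mean-square and almost sure convergence are obtained together.

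\section{System Model and Algorithm}

\subsection{System Model}
The setting is that of \cite{MA}. A server and $N$ devices seek to minimize, over $\theta\in\mathbb{R}^d$, the possibly nonconvex function
\begin{equation}\label{eq:F}
F(\theta)=\sum_{i=1}^N F_i(\theta),\qquad F_i(\theta)=\E_{\xi_i\sim D_i}f_i(\theta,\xi_i),
\end{equation}
where $D_i$ is the data distribution of device $i$. In round $k$, device $i$ draws a sample $\xi_{i,k}\sim D_i$, and all devices share a random direction $\Phi_k\in\mathbb{R}^d$. Each uplink packet is decoded with probability $p\in(0,1]$, independently of the others. We write $\mathcal{S}_k$ for the set of decoded devices, and
\begin{equation}
q=\mathbb{P}(\mathcal{S}_k\neq\emptyset)=1-(1-p)^N>0.
\end{equation}
The variables $\Phi_k$, $\xi_k=(\xi_{i,k})_i$, and $\mathcal{S}_k$ are independent of one another and of the past. Every call to the quantizer $Q$ uses fresh randomness.

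\subsection{Algorithm}
Algorithm~\ref{alg} recalls the digital zero-order federated learning (DZOFL) method.

\begin{algorithm}[h]
\caption{DZOFL \cite{MA}}\label{alg}
{\bfseries Input:} $\theta_0\in\mathbb{R}^d$ and positive step sizes $(\alpha_k)$, $(\gamma_k)$
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE Device $i$ uploads $Q(\Delta f_{i,k})$, where
\[
\Delta f_{i,k}=f_i(\theta_k+\gamma_k\Phi_k,\xi_{i,k})-f_i(\theta_k-\gamma_k\Phi_k,\xi_{i,k}).
\]
\STATE The server forms $\Delta f_k=\frac{N}{|\mathcal{S}_k|}\sum_{i\in\mathcal{S}_k}Q(\Delta f_{i,k})$, with $\Delta f_k=0$ if $\mathcal{S}_k=\emptyset$.
\STATE The server broadcasts $Y_k=Q(\Delta f_k)$.
\STATE The devices set $g_k=Y_k\Phi_k$ and $\theta_{k+1}=\theta_k-\alpha_kg_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Reduction of the Proof}\label{sec:reduction}
Before the analysis, we indicate which parts of the existing arguments become unnecessary. Throughout the paper,
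\[
X_k=\|\nabla F(\theta_k)\|.
\]

\subsection{Summability}
Four lemmas on the estimator precede the descent inequality in \cite[App.~A]{MA}. They count the sets $\mathcal{S}_k$ of each size, expand $\E[g_k\mid\theta_k]$ using Hessians, bound the second moment, and bound the norm of the resulting bias vector.

We keep the second-moment bound. The counting is replaced by the observation that the aggregation weights have a common mean and a known sum. The bias vector is never formed: the update is parallel to $\Phi_k$, so it suffices to compare two scalars, the derivative of $F$ along $\Phi_k$ and its central difference.

\subsection{Passage to the Limit}
In \cite[App.~B-A]{MA}, the gradient is supposed to be large along a subsequence $(k_l)$, and a lower bound is derived at the indices $k_l+1$. That bound is then summed over all $k$. This step is not justified, since $\sum_l\alpha_{k_l+1}\gamma_{k_l+1}$ can be finite although $\sum_k\alpha_k\gamma_k$ is not.

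The step can be repaired with known tools, following \cite{LO}. One shows that $\nabla F$ is bounded, deduces that $|\E X_{k+1}^2-\E X_k^2|=O(\alpha_k\gamma_k)$, and applies \cite[Lemma~A.5]{Mairal}. The work then lies in that lemma, whose proof assumes a positive upper limit, cuts time into alternating high and low stretches, and estimates the variation over each high stretch. We replace this entire chain, including the proof of the lemma, by summing the tangent-line inequality
\begin{equation}\label{eq:tangent}
a^3-b^3\le 3a^2(a-b),\qquad a,b\ge0.
\end{equation}
It holds because the right side minus the left side equals $(a-b)^2(2a+b)$.

\section{Convergence Analysis}
We work under the following assumptions, each of which holds in the setting of \cite{MA}.

\begin{assumption}\label{as:smooth}
The function $F$ is bounded below and differentiable, and $\nabla F$ is $L$-Lipschitz.
\end{assumption}

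Integrating $\nabla F$ along a segment gives, for all $\theta,v\in\mathbb{R}^d$,
\begin{equation}\label{eq:taylor}
|F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle|\le\frac L2\|v\|^2.
\end{equation}

\begin{assumption}\label{as:lip}
Each $f_i(\cdot,\xi_i)$ is $L_{\xi_i}$-Lipschitz, the expectations in \eqref{eq:F} are finite, and $L_\xi:=\max_i\E L_{\xi_i}^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:steps}
The step sizes satisfy $\sum_k\alpha_k\gamma_k=\infty$, $\sum_k\alpha_k\gamma_k^3<\infty$, and $\sum_k\alpha_k^2\gamma_k^2<\infty$.
\end{assumption}

\begin{example}\label{eg}
One may take $\alpha_k=\alpha_0(1+k)^{-\upsilon_1}$ and $\gamma_k=\gamma_0(1+k)^{-\upsilon_2}$, where $\upsilon_1,\upsilon_2>0$, $\frac12<\upsilon_1+\upsilon_2\le1$, and $\upsilon_1+3\upsilon_2>1$.
\end{example}

\begin{assumption}\label{as:Q}
For some $\sigma>0$ and every $x\in\mathbb{R}$, we have $\E Q(x)=x$ and $\E[(Q(x)-x)^2]\le\sigma x^2$.
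\end{assumption}

\begin{assumption}\label{as:phi}
For some $\beta_2,\beta_3>0$ and every $k$, we have $\E[\Phi_k\Phi_k^T]=\beta_2I$ and $\|\Phi_k\|\le\beta_3$.
\end{assumption}

\begin{remark}
We write $\beta_1,\beta_2,\beta_3$ for the constants called $\alpha_1,\alpha_2,\alpha_3$ in \cite{MA}, to distinguish them from the step sizes. That paper assumes a global minimizer and $\|\nabla^2F_i\|_2\le\beta_1$, which give Assumption~\ref{as:smooth} with $L\le N\beta_1$. It also asks for vanishing step sizes and i.i.d.\ entries of $\Phi_k$, which we do not need.
\end{remark}

\begin{remark}
The condition $L_\xi<\infty$ enters \cite{MA} through the constant $c_2$ of its Lemma~A.3, although it is not listed among the assumptions. It cannot be omitted. Take $N=d=p=1$, $Q(x)=x$, $\Phi_k=\pm1$, $\theta_0=0$, and
\[
f_1(\theta,(Z,W))=e^Z\max\{|\theta|-Z,0\}+W\theta,
\]
where $Z$ is exponential with mean one and $W$ is centered with infinite variance. Every sample loss is Lipschitz and $F(\theta)=\theta^2/2$. Yet $\theta_1=-2\alpha_0\gamma_0W$, so $\E X_1^2=\infty$.
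\end{remark}

To state the result, we set $\delta_k=\E F(\theta_k)-\inf F$ and
\begin{equation}
\begin{gathered}
c_1=2q\beta_2,\qquad c_2=4q(1+\sigma)^2\beta_3^4N^2L_\xi,\\
c_4=\frac{L^2\beta_3^4}{4\beta_2}.
\end{gathered}
\end{equation}
The first two constants are those of \cite{MA}.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:smooth}--\ref{as:phi},
\begin{equation}\label{eq:sum}
\begin{split}
&\sum_{k=0}^\infty\alpha_k\gamma_k\E\big[\|\nabla F(\theta_k)\|^2\big]\\
&\quad\le\frac{2\delta_0}{c_1}+c_4\sum_{k=0}^\infty\alpha_k\gamma_k^3+\frac{c_2L}{c_1}\sum_{k=0}^\infty\alpha_k^2\gamma_k^2<\infty,
\end{split}
\end{equation}
and, for every $K\ge0$,
\begin{equation}\label{eq:max}
\begin{split}
&\E\Big[\sup_{k\ge K}\|\nabla F(\theta_k)\|^3\Big]\\
&\quad\le3L\sqrt{c_2}\sum_{k=K}^\infty\alpha_k\gamma_k\E\big[\|\nabla F(\theta_k)\|^2\big].
\end{split}
\end{equation}
In particular, $\lim_{k\to\infty}\E[\|\nabla F(\theta_k)\|^2]=0$, and $\nabla F(\theta_k)\to0$ almost surely.

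Proof: See Appendices \ref{app:scalar} and \ref{app:main}.
\end{theorem}

Proof sketch: Appendix~\ref{app:scalar} computes the mean of the broadcast scalar and bounds its second moment. Telescoping $F(\theta_k)$ then gives \eqref{eq:sum}, and telescoping $\|\nabla F(\theta_k)\|^3$ gives \eqref{eq:max}.

The finiteness of the series and the mean-square limit are the two assertions of \cite[Thm.~IV.9]{MA}. The convergence rate follows from \eqref{eq:sum} as well.

\begin{theorem}\label{th:rate}
In the setting of Theorem~\ref{th:main}, choose the step sizes of Example~\ref{eg} with $\upsilon_3=\upsilon_1+\upsilon_2<1$. For every $K\ge0$,
\begin{equation}\label{eq:rate}
\begin{split}
&\frac{\sum_{k=0}^K\alpha_k\gamma_k\E[\|\nabla F(\theta_k)\|^2]}{\sum_{k=0}^K\alpha_k\gamma_k}
\le\frac{1-\upsilon_3}{(K+2)^{1-\upsilon_3}-1}\\
&\qquad\times\Big(A_0+\frac{A_1}{\upsilon_1+3\upsilon_2-1}+\frac{A_2}{2\upsilon_3-1}\Big),
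\end{split}
\end{equation}
with $A_0=\frac{2\delta_0}{c_1\alpha_0\gamma_0}$, $A_1=(\upsilon_1+3\upsilon_2)c_4\gamma_0^2$, and $A_2=\frac{2\upsilon_3c_2\alpha_0\gamma_0L}{c_1}$.

Proof: See Appendix~\ref{app:rate}.
\end{theorem}

This is \cite[Thm.~IV.10]{MA} with $c_4$ in place of $c_3^2$, where $c_3=N\beta_1\beta_3^3/(2\beta_2)$. Taking the smallest admissible $L$, we have $L\le N\beta_1$. Also $d\beta_2=\E\|\Phi_k\|^2\le\beta_3^2$, and therefore $c_4\le c_3^2/d$. Working with scalars thus divides the bias contribution by at least $d$. The order of the rate is unchanged: $\upsilon_1=\upsilon_2=\frac14+\frac\epsilon2$ with $0<\epsilon<\frac12$ gives $O(K^{-1/2+\epsilon})$.

\section{Conclusion}
We proved the convergence of DZOFL for nonconvex objectives, with quantization and packet dropping, from one moment lemma and two telescoping sums. The second sum bounds all future gradient norms by the tail of the series that the first sum controls. It uses only the smoothness of $F$, the divergence of $\sum_k\alpha_k\gamma_k$, and a conditional mean step length of order $\alpha_k\gamma_k$. It therefore applies to any method that has these properties and for which that series is finite.

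\appendices

\section{Analysis of the Broadcast Scalar}\label{app:scalar}
The quantizers and the channel enter the proof only through the next lemma. We denote the central difference of $F$ along $\Phi_k$ by
\[
h_k=\frac{F(\theta_k+\gamma_k\Phi_k)-F(\theta_k-\gamma_k\Phi_k)}{2\gamma_k}.
\]

\begin{lemma}\label{lem}
Under Assumptions \ref{as:lip}, \ref{as:Q}, and \ref{as:phi},
\[
\E[Y_k\mid\theta_k,\Phi_k]=2q\gamma_kh_k,\qquad
\E\big[\|g_k\|^2\mid\theta_k\big]\le c_2\gamma_k^2.
\]
\end{lemma}

\begin{IEEEproof}
Let $\E'$ denote expectation given $(\theta_k,\Phi_k,\xi_k)$, so that the numbers $x_i=\Delta f_{i,k}$ are fixed. Put $w_i=N/|\mathcal{S}_k|$ for $i\in\mathcal{S}_k$ and $w_i=0$ otherwise. Then $\Delta f_k=\sum_iw_iQ(x_i)$, and the weights are independent of the $Q(x_i)$. They are identically distributed and sum to $N\mathbf{1}_{\{\mathcal{S}_k\ne\emptyset\}}$, so each has mean $q$. As $Q$ is unbiased,
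\begin{equation}\label{eq:m1}
\E'Y_k=q\sum_ix_i.
\end{equation}
Next, $\E[Q(x)^2]\le(1+\sigma)x^2$, and the Cauchy--Schwarz inequality gives $(\Delta f_k)^2\le N\sum_iw_iQ(x_i)^2$. Hence
\begin{equation}\label{eq:m2}
\E'[Y_k^2]\le(1+\sigma)\E'[(\Delta f_k)^2]\le q(1+\sigma)^2N\sum_ix_i^2.
\end{equation}
Averaging \eqref{eq:m1} over $\xi_k$ proves the first claim. The second follows by averaging \eqref{eq:m2}, since $|x_i|\le2\beta_3\gamma_kL_{\xi_{i,k}}$ and $\|g_k\|\le\beta_3|Y_k|$.
\end{IEEEproof}

\section{Convergence of DZOFL}

\subsection{Proof of Theorem \ref{th:main}: Two Telescoping Sums}\label{app:main}

\emph{Telescoping the objective.} By Lemma~\ref{lem}, every $\theta_k$ is square integrable. Since $F$ grows at most quadratically and $\nabla F$ at most linearly, the expectations in this step are finite.

Let $s_k=\langle\nabla F(\theta_k),\Phi_k\rangle$, so that $\E s_k^2=\beta_2\E X_k^2$. Applying \eqref{eq:taylor} with $v=\pm\gamma_k\Phi_k$ gives $|h_k-s_k|\le L\beta_3^2\gamma_k/2$, and thus
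\[
2s_kh_k\ge s_k^2-(h_k-s_k)^2\ge s_k^2-\beta_2c_4\gamma_k^2.
\]
We now apply \eqref{eq:taylor} with $v=-\alpha_kg_k$:
\begin{equation}\label{eq:descent}
\begin{split}
\delta_{k+1}&\le\delta_k-\alpha_k\E[s_kY_k]+\frac L2\alpha_k^2\E\|g_k\|^2\\
&\overset{(a)}{\le}\delta_k-q\alpha_k\gamma_k\E[2s_kh_k]+\frac{c_2L}{2}\alpha_k^2\gamma_k^2\\
&\overset{(b)}{\le}\delta_k-\frac{c_1}{2}\alpha_k\gamma_k\big(\E X_k^2-c_4\gamma_k^2\big)+\frac{c_2L}{2}\alpha_k^2\gamma_k^2,
\end{split}
\end{equation}
where $(a)$ is Lemma~\ref{lem} and $(b)$ is the preceding display. Summing over $k$, and using $\delta_k\ge0$ and Assumption~\ref{as:steps}, we obtain \eqref{eq:sum}.

\emph{Telescoping the cube.} By \eqref{eq:sum}, the series $\sum_k\alpha_k\gamma_kX_k^2$ is finite almost surely. As $\sum_k\alpha_k\gamma_k=\infty$, it follows that $\liminf_nX_n=0$ almost surely.

Since $\nabla F$ is $L$-Lipschitz, $X_k-X_{k+1}\le L\alpha_k\|g_k\|$. Then \eqref{eq:tangent} gives
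\begin{equation}\label{eq:cube}
X_k^3-X_{k+1}^3\le3L\alpha_k\|g_k\|X_k^2.
\end{equation}
For $m\ge K$, sum \eqref{eq:cube} over $m\le k<n$, and let $n\to\infty$ along indices for which $X_n\to0$. The terms on the right are nonnegative, so almost surely
\begin{equation}\label{eq:path}
\sup_{m\ge K}X_m^3\le3L\sum_{k=K}^\infty\alpha_k\|g_k\|X_k^2.
\end{equation}
Lemma~\ref{lem} implies $\E[\|g_k\|\mid\theta_k]\le\sqrt{c_2}\,\gamma_k$. Taking expectations in \eqref{eq:path} therefore proves \eqref{eq:max}.

The right side of \eqref{eq:max} is the tail of a convergent series. Hence $\E X_K^2\le(\E X_K^3)^{2/3}\to0$. Finally, $\sup_{m\ge K}X_m^3$ is nonincreasing in $K$ and its mean tends to zero, so it tends to zero almost surely. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:rate}: Polynomial Step Sizes}\label{app:rate}
Comparison with integrals gives, for $a>1$,
\begin{gather*}
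\sum_{k=0}^\infty(1+k)^{-a}\le\frac a{a-1},\\
\sum_{k=0}^K\alpha_k\gamma_k\ge\alpha_0\gamma_0\,\frac{(K+2)^{1-\upsilon_3}-1}{1-\upsilon_3}.
\end{gather*}
By the first bound with $a=\upsilon_1+3\upsilon_2$ and with $a=2\upsilon_3$, the right side of \eqref{eq:sum} is at most
\[
\alpha_0\gamma_0\Big(A_0+\frac{A_1}{\upsilon_1+3\upsilon_2-1}+\frac{A_2}{2\upsilon_3-1}\Big).
\]
Dividing by the second bound yields \eqref{eq:rate}. \hfill$\blacksquare$

\begin{thebibliography}{16}

\bibitem{FL}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera~y~Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp. 1273--1282.

\bibitem{Spall}
J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~3, pp. 332--341, 1992.

\bibitem{GL}
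S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4, pp. 2341--2368, 2013.

\bibitem{analog}
E.~Mhanna and M.~Assaad, ``Rendering wireless environments useful for gradient estimators: A zero-order stochastic federated learning method,'' arXiv:2401.17460, 2024.

\bibitem{MA}
E.~Mhanna and M.~Assaad, ``Communication and energy efficient federated learning using zero-order optimization technique,'' arXiv:2409.16456, 2024.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp. 627--642, 2000.

\bibitem{Orabona}
F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.

\bibitem{LY}
J.~Liu and Y.~Yuan, ``On almost sure convergence rates of stochastic gradient methods,'' in \emph{Proc. COLT}, 2022, arXiv:2202.04295.

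\bibitem{LM}
X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2206.03907.

\bibitem{LO}
X.~Li and F.~Orabona, ``On the convergence of stochastic gradient descent with adaptive stepsizes,'' in \emph{Proc. AISTATS}, 2019, arXiv:1805.08114.

\bibitem{AIS}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp. 23--35, 1998.

\bibitem{Mairal}
J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \emph{Proc. NIPS}, 2013, arXiv:1306.4650.

\bibitem{Kar}
A.~Kar, S.~Chandak, R.~Singh, S.~Sinhahajari, E.~Moulines, S.~Bhatnagar, and N.~Bambos, ``Policy gradient methods for non-Markovian reinforcement learning,'' arXiv:2605.10816, 2026.

\bibitem{BCN}
L.~Bottou, F.~E. Curtis, and J.~Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Rev.}, vol.~60, no.~2, pp. 223--311, 2018.

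\bibitem{Tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{FW}
B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, no.~8, pp. 825--830, 2016, arXiv:1411.1611.

\end{thebibliography}

\end{document}
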